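# BILEVEL PSEUDOMONOTONE VARIATIONAL INEQUALITY WITH SPLIT COMMON FIXED POINT CONSTRAINT: STRONG CONVERGENCE WITHOUT UPPER-LEVEL MONOTONICITY OUTSIDE THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be the common solution set of a pseudomonotone variational inequality and a split common fixed point problem in Hilbert spaces. Ceng, Ghosh, Rehman and Zhao solved a variational inequality over $\Omega$ whose operator $F$ is strongly monotone and Lipschitz on the whole space. Under their lower-level assumptions, we show that no monotonicity or growth condition on $F$ is needed outside $\Omega$. A restarted subgradient extragradient method converges strongly if $F$ is continuous at the points of $\Omega$, bounded on bounded subsets of $\Omega$, and strongly monotone on $\Omega$ with a known constant. The last condition can be weakened to a one-point inequality with a known gauge. No error bound for $\Omega$ and no projection onto $\Omega$ is used. In $\ell^2$, no deterministic method can dispense with knowledge of the constant. Moreover, for uniquely solvable classes with Lipschitz $F$ that are specified by equi-Lipschitz profiles along the segments of $\Omega$, a common gauge is necessary and sufficient for a strongly convergent deterministic method to exist. A variant allows the lower level to depend continuously on the unknown, under the usual contraction condition for quasi-variational inequalities.

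**Keywords and Phrases:** Bilevel variational inequality, split common fixed point problem, demimetric mapping, subgradient extragradient method, restart, quasi-variational inequality.

**2020 Mathematics Subject Classification:** 47J25, 47J20, 47H05, 47H10, 65K15.

## 1. Introduction

Throughout, $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$ are real Hilbert spaces and $C\subset\mathcal H$ is nonempty, closed and convex. The variational inequality problem (VIP) for $A:\mathcal H\to\mathcal H$ has the solution set
$$\mathrm{VI}(C,A)=\{p\in C:\langle Ap,x-p\rangle\ge0\ \ \forall x\in C\}.$$
Given bounded linear operators $\mathcal T_i:\mathcal H\to\mathcal H_i$ and mappings $S_i:\mathcal H_i\to\mathcal H_i$, the split common fixed point problem (SCFPP) asks for a point $p$ with $\mathcal T_ip\in\mathrm{Fix}(S_i)$ for all $i$. Put
$$\Omega=\mathrm{VI}(C,A)\cap\bigcap_{i=1}^N\mathcal T_i^{-1}\mathrm{Fix}(S_i).$$
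For pseudomonotone $A$ and an upper-level operator $F:\mathcal H\to\mathcal H$, the bilevel pseudomonotone variational inequality problem (BPVIP) with the SCFPP constraint is:
$$\text{Find }x^*\in\Omega\text{ such that }\langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in\Omega.\tag{1}$$

Building on Eslamian and Kamandi [10] and Thong et al. [19], Ceng, Ghosh, Rehman and Zhao [8] proposed a method of the following form.

**Algorithm 1.1** (see [8, Algorithm 1]).

*Step 1.* Form $w_n=x_n+\alpha_n(x_n-x_{n-1})+\beta_n(w_{n-1}-x_{n-1})$.

*Step 2.* Obtain $z_n$ from $w_n$ by a subgradient extragradient step for $A$, followed by a correction for the split constraints.

*Step 3.* Put $x_{n+1}=z_n-\sigma_nFz_n$, where $\sigma_n\to0$ and $\sum_n\sigma_n=\infty$.

Their main result [8, Theorem 3.8] gives $x_n\to x^*$ under conditions (C2)–(C4) of Section 3 and suitable parameter rules, provided that $F$ is strongly monotone and Lipschitz on all of $\mathcal H$.

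Problem (1) involves only the values of $F$ on $\Omega$, so it is natural to ask for strong monotonicity on $\Omega$ alone. Coercivity on the kernel of a constraint operator [6] is a classical hypothesis of this kind. The convergence results known to us require more:

- Yamada's hybrid steepest descent theorem [21] for $\Omega=\mathrm{Fix}(T)$ assumes strong monotonicity on the range of $T$.
- Fukushima [11] and Cegielski, Gibali, Reich and Zalas [7], whose hypotheses are closest to ours, assume it on a neighbourhood of the feasible set. They also impose a condition at infinity and work in Euclidean space.
- Recent diagonal methods [4, 22] relax strong monotonicity but retain a convex or monotone upper level. In [4], the iterates converge weakly under a condition of Attouch–Czarnecki type.

Other work concerns the hypotheses on the lower-level mappings [3, 20], or rates for best approximation under error bounds [2].

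The difficulty in infinite dimensions is that a point with small lower-level residuals may be far from $\Omega$. Halpern's iteration [12] approximates the projection onto $\Omega$, but in general with no bound on the error. A method therefore cannot tell whether it is evaluating $F$ at a point where anything is known about $F$.

We overcome this by repeating an outer iteration from the same initial point with longer and longer inner loops. Within each repetition, later estimates are allowed to move earlier ones only by a summable amount. This yields strong convergence with no monotonicity of $F$ outside $\Omega$, given continuity at the points of $\Omega$, boundedness on its bounded subsets, and a known gauge of monotonicity on $\Omega$ (Theorem 3.6). Theorem 3.8 and Corollary 3.9 show in what sense the gauge is necessary. Theorem 3.11 treats a lower level that depends on the unknown, under a contraction condition.

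Section 2 collects the tools, and Section 3 contains the algorithms and proofs. Section 4 gives two examples, the first of which shows that Algorithm 1.1 can diverge under our assumptions.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. In this section $D\subset\mathcal H$ is nonempty, closed and convex, and $P_D$ is the metric projection onto $D$.

**Lemma 2.1** (see [13]). *The mapping $P_D$ is nonexpansive, and for $x\in\mathcal H$:*

(i) *$z=P_Dx$ if and only if $z\in D$ and $\langle x-z,y-z\rangle\le0$ for all $y\in D$;*

(ii) *$\|P_Dx-y\|^2\le\|x-y\|^2-\|x-P_Dx\|^2$ for all $y\in D$.*

**Definition 2.2.** A mapping $S:\mathcal H\to\mathcal H$ is called

(i) *$\eta$-strongly monotone on a set $E$*, where $\eta>0$, if $\langle Sx-Sy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in E$;

(ii) *pseudomonotone* if $\langle Sx,y-x\rangle\ge0$ implies $\langle Sy,y-x\rangle\ge0$ for all $x,y\in\mathcal H$;

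(iii) *$\xi$-demimetric*, where $\xi<1$, if $\mathrm{Fix}(S)\neq\emptyset$ and
$$\langle x-Sx,x-p\rangle\ge\tfrac{1-\xi}{2}\|x-Sx\|^2\quad\forall x\in\mathcal H,\ p\in\mathrm{Fix}(S).$$

We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$. A *gauge* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

**Lemma 2.3** (Minty's lemma and [18]; see [8, Lemmas 2.5 and 2.7]). *If $A$ is continuous and pseudomonotone, then*
$$\mathrm{VI}(C,A)=\{p\in C:\langle Ax,x-p\rangle\ge0\ \ \forall x\in C\}.$$
*In particular, this set is closed and convex. So is the fixed point set of a demimetric mapping.*

**Lemma 2.4** (see [13, Chapter III]). *If $F:D\to\mathcal H$ is continuous and strongly monotone on $D$, then $\mathrm{VI}(D,F)$ consists of one point.*

## 3. Main results and convergence criteria

We work under the following assumptions. Conditions (C2)–(C4) are those of [8].

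**(C1)** The mapping $F:\mathcal H\to\mathcal H$ is continuous at every point of $\Omega$ and bounded on bounded subsets of $\Omega$. For a given gauge $\psi$, there is $x^*\in\Omega$ such that
$$\langle Fy,y-x^*\rangle\ge\psi(\|y-x^*\|)\,\|y-x^*\|\quad\forall y\in\Omega.\tag{2}$$

**(C2)** $A$ is pseudomonotone and $L$-Lipschitz on $\mathcal H$, and $\|Au\|\le\liminf_n\|Au_n\|$ whenever $u_n\in C$ and $u_n\rightharpoonup u$.

**(C3)** Each $S_i$ is $\xi_i$-demimetric, and $I-S_i$ is demiclosed at zero.

**(C4)** Each $\mathcal T_i$ is nonzero, bounded and linear, and $\Omega\ne\emptyset$.

**(C5)** The numbers $\sigma_m\in(0,1)$, $\varepsilon_m\ge0$ and $t_k>0$ satisfy
$$\sigma_m\to0,\quad\sum_m\sigma_m=\infty,\quad\frac{\varepsilon_m}{\sigma_m}\to0,\quad\sum_kt_k=\infty,\quad\sum_kt_k^2<\infty.$$

**Remark 3.1.** By Lemma 2.3, $\Omega$ is closed and convex. The point $x^*$ in (C1) is the unique solution of (1). Indeed, applying (2) at $x^*+t(y-x^*)$, dividing by $t$ and letting $t\downarrow0$ gives (1). Any solution $y$ satisfies $\langle Fy,y-x^*\rangle\le0$, so $y=x^*$ by (2).

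If $F$ is continuous and $\eta$-strongly monotone on $\Omega$, then (1) has a solution by Lemma 2.4, and (2) holds with $\psi(t)=\eta t$. Thus every problem covered by [8, Theorem 3.8] satisfies (C1).

The lower level is handled by the following operation. It consists of the subgradient extragradient step of [9], the step size rule of [19], and a simplified form of the split step in [8, 10]. Fix $\mu\in(0,1)$. The step size $\lambda$ starts at some $\lambda_1>0$, passes from each sweep to the next, and is never reset.

**Sweep** (input $w$, output $z$). Compute
$$y=P_C(w-\lambda Aw),\qquad C_w=\{x:\langle w-\lambda Aw-y,x-y\rangle\le0\},\qquad q=P_{C_w}(w-\lambda Ay).$$
Let $g_j=(I-S_j)\mathcal T_jq$, and let $i$ be the first index maximizing $\|g_i\|$. If $g_i=0$, put $z=q$. Otherwise put
$$z=q-\tau\mathcal T_i^*g_i,\qquad\tau=\frac{(1-\xi_i)\|g_i\|^2}{2\|\mathcal T_i^*g_i\|^2}.$$
Finally, replace $\lambda$ by
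$$\lambda^+=\begin{cases}\min\left\{\lambda,\ \mu\dfrac{\|w-y\|^2+\|q-y\|^2}{2\langle Aw-Ay,q-y\rangle}\right\}&\text{if }\langle Aw-Ay,q-y\rangle>0,\\[2mm]\lambda&\text{otherwise.}\end{cases}$$
The *residual* of the sweep is $\Delta=\|w-y\|^2+\|y-q\|^2+\|q-z\|^2$.

**Procedure $\Pi_n(v)$.** Put $u_1=v$. For $m=1,\dots,n$, choose $w_m$ with $\|w_m-u_m\|\le\varepsilon_m$, apply a sweep to $w_m$ to obtain $z_m$, and put
$$u_{m+1}=\sigma_mv+(1-\sigma_m)z_m.$$
Return $u_{n+1}$.

The freedom in $w_m$ accommodates the inertial and correction terms of [8]. One may also take $w_m=u_m$.

---

**Algorithm 1**

**Initialization:** Choose $x_0\in\mathcal H$ and put $n=1$. Stage $n$ consists of the following steps.

**Step 1:** Put $s_0=\Pi_n(x_0)$, $c=s_0$ and $l=0$. Perform Steps 2–4 for $k=1,\dots,n$.

**Step 2:** Compute
$$s_k=\Pi_n\Big(s_{k-1}-\frac{t_k\,Fs_{k-1}}{\max\{1,\|Fs_{k-1}\|\}}\Big).$$

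**Step 3:** Put $v_k=s_k-Fs_k$, $\ p_k=\Pi_n(v_k)$ and $r_k=v_k-p_k+Fp_k$.

**Step 4:** Accept $p_k$ if both of the following hold:

(a) $\|r_k\|\le\frac12\psi(2^{-l-1})$;

(b) $l=0$ or $\|p_k-c\|\le2^{1-l}$.

On acceptance, set $c:=p_k$ and $l:=l+1$.

**Step 5:** Output $x_n=c$ and begin stage $n+1$.

---

Conditions (C2)–(C5) are assumed in the next four lemmas. The first two adapt the standard estimates used in [8, Lemmas 3.3–3.7].

**Lemma 3.2.** *Every sweep is well defined, has $\lambda\ge\min\{\lambda_1,\mu/L\}$, and satisfies*
$$\max_j\|g_j\|\le M_0\|q-z\|,\qquad M_0=\max_j\frac{2\|\mathcal T_j\|}{1-\xi_j}.\tag{3}$$
*All but finitely many sweeps of a run satisfy*
$$\|z-p\|^2\le\|w-p\|^2-\tfrac{1-\mu}{2}\Delta\quad\forall p\in\Omega.\tag{4}$$

*Proof.* Let $p\in\Omega$. By (C3),
$$\langle\mathcal T_i^*g_i,q-p\rangle\ge\tfrac{1-\xi_i}{2}\|g_i\|^2.$$
If $g_i\neq0$, then $\mathcal T_i^*g_i\ne0$, and the right-hand side equals $\tau\|\mathcal T_i^*g_i\|^2$. Hence
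$$\|z-p\|^2\le\|q-p\|^2-\|q-z\|^2,\qquad\|q-z\|\ge\frac{1-\xi_i}{2\|\mathcal T_i\|}\|g_i\|.\tag{5}$$
Both inequalities are trivial if $g_i=0$. This proves (3).

We have $p\in C\subset C_w$, $q\in C_w$ and $\langle Ay,y-p\rangle\ge0$. Lemma 2.1(ii) and the definition of $\lambda^+$ give
$$\begin{aligned}\|q-p\|^2&\le\|w-p\|^2-\|w-q\|^2+2\lambda\langle Ay,y-q\rangle\\&=\|w-p\|^2-\|w-y\|^2-\|q-y\|^2+2\langle w-\lambda Ay-y,q-y\rangle\\&\le\|w-p\|^2-\|w-y\|^2-\|q-y\|^2+2\lambda\langle Aw-Ay,q-y\rangle\\&\le\|w-p\|^2-\Big(1-\frac{\mu\lambda}{\lambda^+}\Big)\big(\|w-y\|^2+\|q-y\|^2\big).\end{aligned}$$
Since $2\langle Aw-Ay,q-y\rangle\le L(\|w-y\|^2+\|q-y\|^2)$, we have $\min\{\lambda,\mu/L\}\le\lambda^+\le\lambda$. The step sizes therefore obey the stated lower bound and converge to a positive limit. So $1-\mu\lambda/\lambda^+\ge(1-\mu)/2$ eventually, and (4) follows from (5). □

**Lemma 3.3.** *If a sequence of sweeps has residuals $\Delta_n\to0$ and outputs $z_n\rightharpoonup\bar z$, then $\bar z\in\Omega$.*

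*Proof.* The corresponding points $w_n,y_n,q_n$ also converge weakly to $\bar z$, so $\bar z\in C$. By (3) and (C3), $\mathcal T_j\bar z\in\mathrm{Fix}(S_j)$ for every $j$.

If $A\bar z=0$, we are done. Otherwise $\liminf_n\|Ay_n\|>0$ by (C2). Fix $x\in C$. The step sizes are bounded away from zero, $w_n-y_n\to0$, and $Aw_n-Ay_n\to0$. Lemma 2.1(i) thus yields
$$\delta_n:=\max\{0,-\langle Ay_n,x-y_n\rangle\}\to0.$$
For large $n$ put $h_n=x+\delta_nAy_n/\|Ay_n\|^2$. Then $h_n\to x$ and $\langle Ay_n,h_n-y_n\rangle\ge0$. By pseudomonotonicity, $\langle Ah_n,h_n-y_n\rangle\ge0$, and in the limit $\langle Ax,x-\bar z\rangle\ge0$. Lemma 2.3 completes the proof. □

**Lemma 3.4.** *Suppose that, for each $n$ in an infinite set, $\Pi_n$ is called in stage $n$ with an argument $v^n$, and that $v^n\to v$. Then $\Pi_n(v^n)\to P_\Omega v$ along that set.*

*Proof.* Put $p^n=P_\Omega v^n$ and $p=P_\Omega v$, so that $p^n\to p$. After discarding finitely many $n$, all sweeps in these calls satisfy (4). Within the call of stage $n$,
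$$\|u_{m+1}-p^n\|\le(1-\sigma_m)\|u_m-p^n\|+\sigma_m\big(\|v^n-p^n\|+\varepsilon_m/\sigma_m\big).$$
By induction, the points $u_m,w_m,z_m$ are bounded uniformly in $m$ and $n$.

Put $a_{n,m}=\|u_m-p^n\|^2$. Expanding the square and using (4), we obtain
$$a_{n,m+1}\le(1-\sigma_m)a_{n,m}+\sigma_mb_{n,m}\qquad(1\le m\le n),\tag{6}$$
where, for a constant $M$ independent of $m$ and $n$,
$$b_{n,m}=2\langle v^n-p^n,z_m-p^n\rangle-\frac{(1-\mu)(1-\sigma_m)^2}{2\sigma_m}\Delta_m+M\Big(\frac{\varepsilon_m}{\sigma_m}+\sigma_m\Big).$$

Let $\epsilon>0$. We claim that there is $m_0$ such that $b_{n,m}\le\epsilon$ whenever $m_0\le m\le n$. Otherwise $b_{n,m}>\epsilon$ along a sequence of pairs with $n\ge m\to\infty$. The first and last terms of $b_{n,m}$ are bounded, so $\Delta_m=O(\sigma_m)\to0$ along these pairs. By Lemma 3.3, a subsequence of the corresponding points $z_m$ converges weakly to some $\bar z\in\Omega$. Along it,
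$$\limsup b_{n,m}\le2\langle v-p,\bar z-p\rangle\le0,$$
a contradiction.

Now (6) gives
$$a_{n,n+1}\le\epsilon+a_{n,m_0}\prod_{m=m_0}^n(1-\sigma_m).$$
The product tends to zero and $\epsilon$ is arbitrary. Hence $\Pi_n(v^n)-p^n\to0$. □

Let $\bar s_k,\bar v_k,\bar p_k,\bar r_k$ be the infinite sequences obtained from Steps 1–3 when $\Pi_n$ is replaced by $P_\Omega$. They are used only in the analysis.

**Lemma 3.5.** *Under (C1), the following hold:*

(i) *$\psi(\|\bar p_k-x^*\|)\le\|\bar r_k\|$ for all $k$;*

(ii) *$\liminf_k\|\bar r_k\|=0$;*

(iii) *for each fixed $k$, the vectors $p_k,r_k$ of stage $n$ converge to $\bar p_k,\bar r_k$ as $n\to\infty$.*

*Proof.* (i) Lemma 2.1(i) gives $\langle\bar v_k-\bar p_k,\bar p_k-x^*\rangle\ge0$. Hence $\langle\bar r_k,\bar p_k-x^*\rangle\ge\langle F\bar p_k,\bar p_k-x^*\rangle$. Now apply (2) and the Cauchy–Schwarz inequality.

(ii) Put $d_k=\|\bar s_k-x^*\|$. Since $\bar s_{k-1}\in\Omega$, inequality (2) gives
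$$d_k^2\le d_{k-1}^2-\frac{2t_k\psi(d_{k-1})d_{k-1}}{\max\{1,\|F\bar s_{k-1}\|\}}+t_k^2.$$
As $\sum_kt_k^2<\infty$, the sequence $\{d_k\}$ converges. The denominators are then bounded by (C1), so $\sum_kt_k\psi(d_{k-1})d_{k-1}<\infty$. Since $\sum_kt_k=\infty$, the limit of $d_k$ is zero. By continuity, $\bar v_k\to x^*-Fx^*$ and $\bar p_k\to P_\Omega(x^*-Fx^*)=x^*$. Therefore $\bar r_k\to0$.

(iii) Lemma 3.4 gives $s_0\to\bar s_0$ as $n\to\infty$. Suppose that $s_{k-1}\to\bar s_{k-1}$. This limit lies in $\Omega$, so $Fs_{k-1}\to F\bar s_{k-1}$, and Lemma 3.4 gives $s_k\to\bar s_k$. For the same reasons $v_k\to\bar v_k$, $p_k\to\bar p_k\in\Omega$ and $r_k\to\bar r_k$. □

Part (iii) says nothing about indices $k$ that grow with $n$. Step 4 limits the effect that these uncontrolled iterates can have on the output.

**Theorem 3.6.** *Assume (C1)–(C5). For every $x_0\in\mathcal H$, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the unique solution $x^*$ of (1).*

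*Proof.* Fix an integer $J\ge1$. Call $k$ *good* if $\|\bar r_k\|\le\frac14\psi(2^{-J})$. By Lemma 3.5(ii), there is $K$ such that at least $J$ indices $k\le K$ are good. By Lemma 3.5(iii), every sufficiently late stage $n\ge K$ satisfies
$$\|r_k-\bar r_k\|\le\tfrac14\psi(2^{-J}),\qquad\|p_k-\bar p_k\|\le\tfrac13\,2^{-J}\qquad(1\le k\le K).\tag{7}$$
Consider such a stage.

**Step 1.** We show that, for $k\le K$ and $1\le j\le J$,
$$\|r_k\|\le\tfrac12\psi(2^{-j})\quad\Longrightarrow\quad\|p_k-x^*\|\le\tfrac43\,2^{-j}.\tag{8}$$
The premise and (7) give $\|\bar r_k\|\le\frac34\psi(2^{-j})<\psi(2^{-j})$. By Lemma 3.5(i) and the monotonicity of $\psi$, we get $\|\bar p_k-x^*\|<2^{-j}$. A second use of (7) proves (8).

**Step 2.** We show that the counter $l$ reaches $J$ at some index $k\le K$. Suppose that a good index $k\le K$ is tested while $l<J$. By (7),
$$\|r_k\|\le\tfrac12\psi(2^{-J})\le\tfrac12\psi(2^{-l-1}),$$
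so test (a) is passed. If $l\ge1$, the current point $c$ is an earlier $p_{k'}$ with $\|r_{k'}\|\le\frac12\psi(2^{-l})$. Applying (8) to both indices,
$$\|p_k-c\|\le\tfrac43\big(2^{-l-1}+2^{-l}\big)=2^{1-l}.$$
So test (b) is passed as well. Thus every good index $k\le K$ raises the counter until it equals $J$, and there are at least $J$ such indices.

**Step 3.** By (8), the $J$-th accepted point lies within $\frac43\,2^{-J}$ of $x^*$. By test (b), all later acceptances together move $c$ by at most $\sum_{l\ge J}2^{1-l}=4\cdot2^{-J}$. Hence
$$\|x_n-x^*\|\le6\cdot2^{-J}$$
for all sufficiently large $n$. Since $J$ is arbitrary, $x_n\to x^*$. □

The proof used only the three assertions of Lemma 3.5. In a separable space, monotonicity can therefore be replaced by a well-posedness estimate, at the cost of an exhaustive search.

**Corollary 3.7.** *Assume (C2)–(C5), and let $\{v_k\}$ be a sequence having every point of $\mathcal H$ as a strong cluster point. Let $F$ be continuous at the points of $\Omega$. Suppose that a solution $x^*$ of (1) and a given gauge $\psi$ satisfy*
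$$\psi(\|P_\Omega v-x^*\|)\le\|v-P_\Omega v+FP_\Omega v\|\quad\forall v\in\mathcal H.$$
*Then Algorithm 1, with Step 2 omitted and these $v_k$ used in Step 3, converges strongly to $x^*$.*

*Proof.* Assertion (i) of Lemma 3.5 is assumed. Assertion (ii) holds because $v\mapsto v-P_\Omega v+FP_\Omega v$ is continuous and vanishes at $x^*-Fx^*$. Assertion (iii) follows from Lemma 3.4 and the continuity of $F$ at the points of $\Omega$. □

We next show that the gauge cannot be avoided. Let $\mathcal H=\ell^2$, with orthonormal basis $e_0,e_1,\dots$ and coordinates $x^{(j)}=\langle x,e_j\rangle$.

By a *method* we mean a deterministic rule that knows $F,C,A,\mathcal T_i,\xi_i$ completely and evaluates the mappings $S_i$ at adaptively chosen points. It emits $x_1,x_2,\dots$, each after finitely many evaluations. Its memory and its other operations are unrestricted.

For distinct $a,b\in\Omega$, put $\rho=\|b-a\|$ and $d=(b-a)/\rho$. The *profile* of $F$ from $a$ to $b$ is the function
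$$\varphi(t)=\langle F(a+td),d\rangle,\qquad0\le t\le\rho,$$
and $\rho$ is its *length*. Monotonicity, strict monotonicity, $\eta$-strong monotonicity and pseudomonotonicity on $\Omega$ are all conditions on profiles. For a set $\Phi$ of functions, let $\mathcal P(\Phi)$ be the class of solvable problems (1) in $\ell^2$ such that (C2)–(C4) hold, $F$ is Lipschitz, and every profile of $F$ on $\Omega$ belongs to $\Phi$.

**Theorem 3.8.** *Suppose that the members of $\Phi$ have a common Lipschitz constant $\kappa$, and that each problem in $\mathcal P(\Phi)$ has only one solution. The following are equivalent:*

(a) *some method converges strongly to the solution of every problem in $\mathcal P(\Phi)$;*

(b) *all problems in $\mathcal P(\Phi)$ satisfy (C1) with one common gauge.*

*Proof.* If (b) holds, Algorithm 1 with $w_m=u_m$ is such a method by Theorem 3.6. Assume (a).

**Step 1: the candidate gauge.** Call $\varphi$ *terminal* if, in some problem of $\mathcal P(\Phi)$, it is the profile from a point $y\in\Omega\setminus\{x^*\}$ to the solution $x^*$. If $\rho$ is its length, then
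$$\varphi(\rho)\le0,\qquad\langle Fy,y-x^*\rangle=-\varphi(0)\rho.$$
We use the following observation.

$(*)$ Suppose that a problem satisfies (C2)–(C4), has a Lipschitz upper-level operator, has $\Omega=[a,b]$, and has the terminal profile $\varphi$ from $a$ to $b$. Then it belongs to $\mathcal P(\Phi)$, and $b$ is its only solution.

Indeed, all its profiles are profiles along subsegments of $[y,x^*]$ in the original problem, and $b$ is a solution because $\varphi(\rho)\le0$.

Apply $(*)$ to the original $F$ with $C=[y,x^*]$, $A=0$, $N=1$ and $\mathcal T_1=S_1=I$. Since $y$ is not a solution, $\varphi(0)<0$. Put $\psi(0)=0$ and, for $t>0$,
$$\psi(t)=\inf\big(\{1\}\cup\{-\varphi(0):\varphi\text{ is terminal, of length at least }t\}\big).$$
This function is nonnegative and nondecreasing, and (2) holds throughout $\mathcal P(\Phi)$. It remains to show that $\psi>0$ on $(0,\infty)$.

Suppose that $\psi(\delta)=0$ for some $\delta>0$. For $j\ge1$, choose terminal profiles $\varphi_j$ of lengths $\rho_j\ge\delta$ with $|\varphi_j(0)|\le2^{-j}$. Extend them to $\kappa$-Lipschitz functions on $\mathbb R$, and define
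$$Fx=\sum_{j\ge1}\varphi_j(x^{(j)})\,e_j.$$
This operator is well defined and $\kappa$-Lipschitz. Fix it, together with $C=\mathcal H_1=\ell^2$, $A=0$, $N=1$, $\mathcal T_1=I$ and $\xi_1=-1$. Only $S=S_1$ will vary.

**Step 2: a family of mappings satisfying (C3).** A *box of order $m$* is a set
$$\{x:x^{(j)}\in I_j\text{ for }0\le j\le m\},$$
where the $I_j$ are nondegenerate compact intervals with rational endpoints and $0\in\operatorname{int}I_j$ for $j\ge1$. A *chain* is a finite or infinite sequence $D_1,D_2,\dots$ in which $D_m$ is a box of order $m$, and each interval of $D_m$ contains the corresponding interval of $D_{m+1}$ in its interior.

For an infinite chain, $D_\infty=\bigcap_mD_m$ contains a multiple of $e_0$. Put $Sx=x$ on $D_\infty$. For $x\notin D_\infty$ put
$$Sx=P_{D_{m+1}}x,\qquad\text{where }m\text{ is the least index with }x\notin D_m.$$
Then $\Omega=\mathrm{Fix}(S)=D_\infty$, and $S$ is $(-1)$-demimetric by Lemma 2.1(i).

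Strict nesting gives $\omega_m:=\inf_{x\notin D_m}\operatorname{dist}(x,D_{m+1})>0$. Thus $\|x-Sx\|\ge\min_{k\le m}\omega_k$ whenever $x\notin D_m$. A sequence along which $I-S$ tends to zero therefore lies eventually in each $D_m$, and its weak limit, if any, lies in $D_\infty$. So (C3) holds.

An evaluation at $x$ returns either $x$ or its projection onto one of countably many boxes. By induction on the number of evaluations, the set $Q$ of points at which the method evaluates $S$, taken over all infinite chains, is countable.

**Step 3: a chain on which the method fails.** Start with any finite chain $D_1,\dots,D_m$ and put $j=m+1$. Choose a number $a$ in the interior of the zeroth interval of $D_m$ that is not the zeroth coordinate of any point of $Q$. The $j$-th coordinate is not yet restricted, so the chain has an infinite extension with
$$D_\infty=[ae_0,\ ae_0+\rho_je_j].$$
The profile of $F$ along this segment is $\varphi_j$. By $(*)$ and (a), the method converges to $ae_0+\rho_je_j$. Hence it emits some $x_n$ with
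$$n\ge j,\qquad x_n^{(j)}>\delta/2.\tag{9}$$

No point of $Q$ lies in $D_\infty$. The finitely many answers received before $x_n$ is emitted are therefore determined by $D_1,\dots,D_{m'}$ for some $m'>m$. Keep these boxes, discard the later ones, and append a box of order $m'+1$ whose intervals have length at most $1/m'$. Relation (9) holds for every infinite extension of the new finite chain.

Repeating this construction produces an infinite chain whose intersection is a single point. The corresponding problem is solvable and has no profiles, so it belongs to $\mathcal P(\Phi)$. In its run, (9) holds for arbitrarily large $j$. This is impossible for a norm convergent sequence, which contradicts (a). □

**Corollary 3.9.** *Let $Fx=\sum_{j\ge1}2^{-j}(x^{(j)}-1)e_j$ on $\ell^2$, with $C=\ell^2$, $A=0$, $N=1$ and $\mathcal T_1=I$. No method converges strongly to the solution of (1) for all $S_1$ that satisfy (C3) with $\xi_1=-1$ and for which $F$ is strongly monotone on $\mathrm{Fix}(S_1)$.*

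*Proof.* Use Steps 2 and 3 above with $\varphi_j(t)=2^{-j}(t-1)$ and $\rho_j=\delta=1$. The feasible sets that occur are a singleton and segments $[ae_0,ae_0+e_j]$. On such a segment $F$ is $2^{-j}$-strongly monotone, and the solution is $ae_0+e_j$. □

**Remark 3.10.** We compare these results with earlier work.

(i) Theorem 3.6 reaches the conclusion of [8, Theorem 3.8] for a strictly larger class of problems. Lipschitz continuity of $F$ is not needed, and no monotonicity is needed outside $\Omega$. In contrast with [7, 11], the dimension is arbitrary, and neither monotonicity on a neighbourhood of $\Omega$ nor a condition at infinity outside $\Omega$ is imposed.

(ii) Algorithm 1 stores a fixed number of vectors, but it has two costs that Algorithm 1.1 does not. It uses a gauge, which Corollary 3.9 shows to be unavoidable under hypotheses on $\Omega$ alone. It also spends $n(2n+1)$ sweeps on stage $n$. We claim no gain in speed for problems already covered by [8].

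(iii) The normalized step follows Alber, Iusem and Solodov [1], and Lemma 3.5(i) is a standard residual estimate. The acceptance test is related to Lepskii's rule [14] and to the way computable operations are applied to limits in computable analysis [5]. The proof of Theorem 3.8 uses a resisting oracle in the sense of [15].

The restart principle also applies when the lower level depends on the unknown. For each $s\in\mathcal H$, let $A_s$ and $S_{i,s}$ satisfy (C2)–(C4), with $C,\mathcal T_i,L,\xi_i$ independent of $s$. Let $\Omega(s)$ be the corresponding feasible set. Consider the quasi-variational inequality (QVI):
$$\text{Find }x^*\in\Omega(x^*)\text{ such that }\langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in\Omega(x^*).\tag{10}$$
Let $E$ be the closure of $\bigcup_s\Omega(s)$, and assume the following.

**(Q1)** If $s^n\to s$, then $A_{s^n}\to A_s$ and $S_{i,s^n}\to S_{i,s}$ uniformly on bounded sets.

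**(Q2)** For some $\gamma\ge0$, $\ \|P_{\Omega(s)}v-P_{\Omega(s')}v\|\le\gamma\|s-s'\|$ for all $s,s',v\in\mathcal H$.

**(Q3)** $F$ is continuous at the points of $E$, and is $\eta$-strongly monotone and $\kappa$-Lipschitz on $E$, where $\eta\le\kappa$. Numbers $\nu>0$ and $\theta$ are given with
$$\theta_0:=\gamma+\sqrt{1-2\nu\eta+\nu^2\kappa^2}<\theta<1.$$

Condition (Q2) and the bound $\theta_0<1$ are classical when exact projections onto $\Omega(s)$ are available [17]; see also [16]. For data independent of $s$, one has $\gamma=0$ and $E=\Omega$, and (10) reduces to (1). We write $\Pi_n^s$ for the procedure $\Pi_n$ run with the data $A_s,S_{i,s}$.

---

**Algorithm 2**

**Initialization:** Choose $x_0\in\mathcal H$ and put $n=1$.

**Step 1:** Starting from $s_0=x_0$, compute $s_{k+1}=\Pi_n^{s_k}(s_k-\nu Fs_k)$ for $k=0,1,\dots$

**Step 2:** Stop at the first $k\ge2$ for which $k>n$ or $\|s_{k+1}-s_k\|>\theta\|s_k-s_{k-1}\|$.

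**Step 3:** Output $x_n=s_k$ and begin stage $n+1$.

---

**Theorem 3.11.** *In this setting, assume (Q1)–(Q3) and (C5).*

(i) *Problem (10) has a unique solution $x^*$, and Algorithm 2 converges strongly to it.*

(ii) *Suppose also that $F$ is $\kappa$-Lipschitz on $\mathcal H$. Let $\delta_n$ be the largest error $\|\Pi_n^s(v)-P_{\Omega(s)}v\|$ among the calls of stage $n$. Then $\|x_n-x^*\|=O(\delta_n+\theta^n)$.*

*Proof.* The mapping $Gs=P_{\Omega(s)}(s-\nu Fs)$ sends $\mathcal H$ into $E$ and is a $\theta_0$-contraction on $E$. Its fixed points are exactly the solutions of (10). Hence there is a unique solution $x^*$, and $\bar s_k:=G^kx_0\to x^*$.

(i) We first extend Lemma 3.4: if $s^n\to s$ and $v^n\to v$, then $\Pi_n^{s^n}(v^n)\to P_{\Omega(s)}v$.

Lemma 3.2 holds with each sweep's own feasible set, because $L$, $\xi_i$ and $\mathcal T_i$ are common to all parameters. If the sweeps in Lemma 3.3 use parameters $s^n\to s$, then (Q1) and (3) give
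$$A_{s^n}w_n-A_sy_n\to0,\qquad(I-S_{j,s})\mathcal T_jq_n\to0.$$
The proof of that lemma, applied to $A_s$ and $S_{j,s}$, therefore yields $\bar z\in\Omega(s)$. Finally, $p^n:=P_{\Omega(s^n)}v^n\to P_{\Omega(s)}v$ by (Q2). With this $p^n$, the proof of Lemma 3.4 applies unchanged.

By induction on $k$, it follows that $s_k\to\bar s_k$ along any infinite set of stages in which $s_k$ is computed. Let $k_n$ be the stopping index of stage $n$. Every subsequence has a further subsequence on which $k_n$ is constant or tends to infinity. It suffices to prove $x_n\to x^*$ in these two cases.

**Case 1:** $k_n=k$. For $n\ge k$, the stop is caused by the second test. In the limit,
$$\theta\|\bar s_k-\bar s_{k-1}\|\le\|\bar s_{k+1}-\bar s_k\|\le\theta_0\|\bar s_k-\bar s_{k-1}\|.$$
Thus $\bar s_{k-1}=\bar s_k=x^*$, and $x_n=s_k\to x^*$.

**Case 2:** $k_n\to\infty$. Fix $K\ge2$. For $K\le k<k_n$ we have $\|s_{k+1}-s_k\|\le\theta\|s_k-s_{k-1}\|$. Summing a geometric series gives
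$$\limsup_n\|x_n-x^*\|\le\|\bar s_K-x^*\|+\frac{\theta}{1-\theta}\|\bar s_K-\bar s_{K-1}\|.$$
The right-hand side tends to zero as $K\to\infty$.

(ii) Since $\theta_0<1$, we have $\gamma<1$ and $\nu\kappa<2$, so $G$ is $4$-Lipschitz on $\mathcal H$. If each of $s,s'$ is within $\delta_n$ of a point of $E$, it follows that
$$\|Gs-Gs'\|\le\theta_0\|s-s'\|+10\delta_n.$$
In stage $n$, each $s_k$ with $k\ge1$ is within $\delta_n$ of $Gs_{k-1}\in E$. For $k=k_n$ we therefore have
$$\|s_{k+1}-s_k\|\le\theta_0\|s_k-s_{k-1}\|+12\delta_n,\qquad\|s_k-x^*\|\le\theta_0\|s_{k-1}-x^*\|+11\delta_n.$$
The second inequality gives
$$(1-\theta_0)\|x_n-x^*\|\le\|s_k-s_{k-1}\|+11\delta_n.$$
If the second stopping test holds at $k$, the first inequality gives $\|s_k-s_{k-1}\|\le12\delta_n/(\theta-\theta_0)$. Otherwise $k=n+1$, and
$$\|s_k-s_{k-1}\|\le\theta^{n-1}\|s_2-s_1\|\le\theta^{n-1}\big(\|\bar s_2-\bar s_1\|+6\delta_n\big).$$
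In both cases the estimate follows. □

## 4. Illustrations

Both examples are verified analytically.

**Example 4.1.** Let $\mathcal H=\mathcal H_1=C=\ell^2$, $A=0$, $N=1$, $S_1=0$ and $\xi_1=-1$. Define
$$\mathcal T_1x=\sum_{j\ge1}\frac{x^{(j)}}{j}e_j,\qquad Fx=(x^{(0)}-1)e_0-\sum_{j\ge1}x^{(j)}e_j.$$
Then $\Omega=\mathbb Re_0$ and $x^*=e_0$. The operator $F$ is $1$-Lipschitz on $\ell^2$ and $1$-strongly monotone on $\Omega$. Hence Algorithm 1 with $\psi(t)=t$, and Algorithm 2 with $\nu=1$ and $\theta=\frac12$, converge strongly to $e_0$ from every initial point.

Since $F(e_0+te_j)=-te_j$ for $j\ge1$, the operator $F$ is not pseudomonotone on any neighbourhood of $x^*$. A quadratic penalty does not restore monotonicity: for every $\beta>0$, the linear part of $F+\beta\mathcal T_1^*\mathcal T_1$ has the eigenvalues $-1+\beta/j^2$, which are negative for large $j$.

Now apply [8, Algorithm 1] with $\alpha_n=\beta_n=0$ and a constant split step $\tau\in(0,1]$. These choices are admissible there, because $\|\mathcal T_1\|=1$. The iteration gives
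$$x_{n+1}^{(j)}=(1+\sigma_n)(1-\tau/j^2)\,x_n^{(j)}\qquad(j\ge1).$$
The linear operator $x_1\mapsto\sum_{j\ge1}x_{n+1}^{(j)}e_j$ has norm $\prod_{m\le n}(1+\sigma_m)$, which tends to infinity. By the Banach–Steinhaus theorem, for every admissible $\{\sigma_n\}$, the iterates are unbounded for all $x_1$ in a dense $G_\delta$ subset of $\ell^2$. Thus Theorem 3.6 does not hold for the original algorithm.

**Example 4.2.** Keep $C$, $A$ and $\mathcal T_1$ as above. Let $h:\ell^2\to\ell^2$ be $\gamma$-Lipschitz with $\gamma<1$, and let $S_{1,s}$ be the constant mapping with value $\mathcal T_1h(s)$. Then
$$\Omega(s)=h(s)+\mathbb Re_0,\qquad P_{\Omega(s)}v=v^{(0)}e_0+\sum_{j\ge1}h(s)^{(j)}e_j.$$
Conditions (Q1) and (Q2) hold. For $F=I-u$ with fixed $u\in\ell^2$, condition (Q3) holds with $\nu=1$ and any $\theta\in(\gamma,1)$.

Algorithm 2 therefore converges strongly using only the data $\mathcal T_1h(s)$, without access to $h(s)$. The lower level has no error bound: the point $h(s)+e_j$ is at distance $1$ from $\Omega(s)$, while its residual has norm $1/j$.

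## 5. Conclusions

Under the lower-level assumptions of [8], the BPVIP with the SCFPP constraint can be solved in norm without any monotonicity of $F$ outside $\Omega$. It suffices that $F$ be continuous at the points of $\Omega$, be bounded on bounded subsets of $\Omega$, and satisfy (2) with a known gauge. For the classes in Theorem 3.8, a common gauge is also necessary for any deterministic method to converge strongly. Under (Q1)–(Q3), the same restart principle solves problems whose lower level depends on the unknown.

## 6. List of abbreviations

(a) VIP: variational inequality problem

(b) SCFPP: split common fixed point problem

(c) BPVIP: bilevel pseudomonotone variational inequality problem

(d) QVI: quasi-variational inequality
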